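\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Analysis of Hybrid Momentum Frank--Wolfe\\ via a Huber Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid Momentum Stochastic Frank--Wolfe minimizes $F(f(x),x)$ for a convex, possibly non-smooth $F$, using heavy-tailed samples of $f$ and its Jacobian. \citet{cf} established its non-convex convergence rate with a separate moment order for each of the two noises. We give a shorter, self-contained proof of their theorem, with the same assumptions, parameters and exponents, and with constants that are no larger. One induction on the Huber function of the tracking error takes the place of their martingale moment inequality, their estimates for averaging kernels, and their unrolled analyses of three trackers. The same induction also yields their rates for convex objectives.
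\end{abstract}

\section{Introduction}\label{sec:intro}

Minimizing a maximum, a risk measure or a norm of several expected losses is an instance of the fully composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\cX}\ \varphi(x):=F(f(x),x),\qquad f(x)=\E_\xi[\tilde f(x;\xi)]\in\R^n .
\end{equation}
For exactly known $f$, \citet{vladarean} solve \eqref{eq:problem} by a Frank--Wolfe method that linearizes $f$ and leaves $F$ intact. \citet{cf} run this method on momentum estimates of $f$ and $\nabla f$. Their main result, Theorem~1 of their paper, bounds the expected generalized Frank--Wolfe gap when the value noise has a moment of order $r_f$ and the Jacobian noise has one of order $r_g$.

Most of their proof goes into bounding the errors of these estimates. Each error obeys a recursion
\begin{equation}\label{eq:rec}
e_k=(1-\lambda_k)(e_{k-1}+b_k)+\lambda_k\zeta_k ,
\end{equation}
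where $\lambda_k$ is a momentum weight, $\zeta_k$ is centered noise, and $b_k$ is the drift caused by moving the iterate.

\paragraph{Why a Huber potential.}
The two obvious potentials for \eqref{eq:rec} both fall short. The triangle inequality for $\|e_k\|$ handles the drift but sees no cancellation in the noise. The power $\|e_k\|^{r_f}$ sees the cancellation, but the drift of the Taylor-corrected value tracker contains the Jacobian error, whose $r_f$-th moment can be infinite. \citet{cf} get around this by expanding $e_k$ into weighted sums and estimating each sum separately.

The Huber function is both Lipschitz and smooth. It therefore charges the drift only its first moment, and it still lets centered noise cancel to first order. With this potential, \eqref{eq:rec} can be analyzed one step at a time.

\paragraph{Contributions.}
\begin{enumerate}[itemsep=2pt]
\item We bound $\E\|e_k\|$ in \eqref{eq:rec} by a three-line induction, for any integrable drift and any weights whose reciprocals grow by at most one per step (Lemma~\ref{lem:track}).
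\item We deduce Theorem~1 of \citet{cf} in full, for both variants and all $r_f,r_g\in(1,2]$ (Theorem~\ref{thm:main}). No initialization terms appear, and the noise levels enter with one absolute constant.
\item The same lemma covers their decreasing schedules, so the convex rates need no further probabilistic argument (Theorem~\ref{thm:convex}).
\end{enumerate}

\paragraph{Related work.}
The algorithm and the rates belong to \citet{cf}, and we know of no other proof of their theorem. We retain their progress inequality, their error recursions and their balancing of exponents, all of which are reproved below. The inequality $(1-\lambda_k)\lambda_{k-1}\le\lambda_k$, which closes our induction, also occurs in the proof of their Lemma~5.

Unrolling the momentum error is the usual approach for normalized methods \citep{cutkosky,liu}, and \citet{hubler} apply it to conditional gradient steps under heavy tails. One-step recursions for a power of the error are used by \citet{mokhtari} at finite variance and by \citet{he} under heavy tails. These works track a single gradient. \citet{jiang} analyze projection-free momentum methods for compositions whose levels are all smooth.

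The tools we use are classical. The potential is the loss of \citet{huber}. It is a known test function for inequalities of the type of \citet{vbe}: Huber functions generate the cone of moment functions studied by \citet{pinelis}, who also reviews how such inequalities follow from H\"older continuity of a gradient. Smooth envelopes of non-smooth potentials were used in stochastic approximation by \citet{chen}. Carrying a free scale parameter through an induction is borrowed from Chernoff's method. Our contribution is to combine these ideas on the whole tracking error, drift included.

\section{Problem Setup and Assumptions}\label{sec:setup}

\paragraph{Notation.}
The setting is that of \citet{cf}. Norms are Euclidean for vectors and Frobenius for matrices, unless marked as operator norms. We put $\varphi^*:=\min_\cX\varphi$.

\paragraph{Generalized Frank--Wolfe gap.}
The model of $\varphi$ at $y\in\cX$ and its gap are
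\[
m_y(x):=F\big(f(y)+\nabla f(y)(x-y),\,x\big),\qquad
\hat\Delta(y):=\varphi(y)-\min_{\cX}m_y .
\]

\subsection{Assumptions}

\begin{assumption}[Domain]\label{as:dom}
The set $\cX\subset\R^d$ is compact and convex. Its diameter is $D$.
\end{assumption}

\begin{assumption}[Outer function]\label{as:out}
The function $F(u,x)$ is continuous and convex on $\R^n\times\cX$, and each $F(\cdot,x)$ is $L_F$-Lipschitz.
\end{assumption}

\begin{assumption}[Inner function]\label{as:in}
The map $f$ is $C^1$. On $\cX$, its Jacobian is $L$-Lipschitz in operator norm and $L_J$-Lipschitz in Frobenius norm.
\end{assumption}

\begin{assumption}[Oracle]\label{as:noise}
The samples $\xi_0,\xi_1,\dots$ are independent. At each $x\in\cX$, the estimates $\tilde f(x;\xi)$ and $\nabla\tilde f(x;\xi)$ are unbiased, possibly correlated, and satisfy
\[
\E\|\tilde f(x;\xi)-f(x)\|^{r_f}\le\sigma_f^{r_f},\qquad
\E\|\nabla\tilde f(x;\xi)-\nabla f(x)\|^{r_g}\le\sigma_g^{r_g},
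\]
where $r_f,r_g\in(1,2]$.
\end{assumption}

For $i\in\{f,g\}$ let $s_i:=1-1/r_i\in(0,\frac12]$ and $a_i:=s_i/(1+s_i)\in(0,\frac13]$. Two further assumptions are in force only where stated.

\begin{assumption}[For Variant I]\label{as:lip}
The map $f$ is $G$-Lipschitz on $\cX$.
\end{assumption}

\begin{assumption}[For the convex rates]\label{as:cvx}
For every $y\in\cX$ we have $m_y\le\varphi$ on $\cX$.
\end{assumption}

\subsection{Composite Curvature}

Let $\cS$ be the least constant such that
\begin{equation}\label{eq:curv}
\varphi\big(y+\gamma(x-y)\big)\le m_y\big(y+\gamma(x-y)\big)+\tfrac12\cS\gamma^2
\qquad(x,y\in\cX,\ 0<\gamma\le1).
\end{equation}
Assumption~\ref{as:in} gives the Taylor bound $\|f(x)-f(y)-\nabla f(y)(x-y)\|\le\frac L2\|x-y\|^2$, so $0\le\cS\le L_FLD^2$.

\section{Algorithm}\label{sec:alg}

The method of \citet{cf} takes $y_0\in\cX$ and weights $\gamma_k,\beta_k,\rho_k\in(0,1]$. It starts from $z_0=\tilde f(y_0;\xi_0)$ and $V_0=\nabla\tilde f(y_0;\xi_0)$. For $k\ge1$, with $d_k:=y_k-y_{k-1}$, the trackers are
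\begin{align*}
V_k&=(1-\beta_k)V_{k-1}+\beta_k\nabla\tilde f(y_k;\xi_k),\\
z_k&=(1-\rho_k)z_{k-1}+\rho_k\tilde f(y_k;\xi_k)&&\text{(Variant I)},\\
z_k&=(1-\rho_k)(z_{k-1}+V_kd_k)+\rho_k\tilde f(y_k;\xi_k)&&\text{(Variant II)}.
\end{align*}
For $k\ge0$, the iterate moves toward a measurably chosen minimizer of the tracked model:
\[
x_{k+1}\in\argmin_{x\in\cX}F\big(z_k+V_k(x-y_k),x\big),\qquad y_{k+1}=(1-\gamma_k)y_k+\gamma_kx_{k+1}.
\]
In particular $\|d_k\|\le\gamma_{k-1}D$. We write $\Phi_k:=\E\varphi(y_k)-\varphi^*$.

\section{Convergence Analysis}\label{sec:conv}

Appendices~\ref{app:aux}--\ref{app:main} contain the complete proof of Theorem~\ref{thm:main}. Appendix~\ref{app:convex} is needed only for Theorem~\ref{thm:convex}. Throughout, $\kappa:=5/\sqrt2$.

\subsection{Non-Convex Convergence}

\begin{theorem}[Non-convex rate]\label{thm:main}
Let Assumptions~\ref{as:dom}--\ref{as:noise} hold and let $K\ge1$. Run the method with
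\[
\gamma_k=\gamma:=K^{-(1-\theta)},\qquad
\beta_k=\max\{\beta,\tfrac2{k+2}\},\qquad
\rho_k=\max\{\rho,\tfrac2{k+2}\},\qquad
\beta:=\gamma^{1/(1+s_g)} .
\]
Put $C_g:=L_JD+\kappa\sigma_g$, and define $\theta$, $\rho$ and $M$ as follows.
\begin{enumerate}[label=(\roman*)]
\item For Variant II,
\begin{gather*}
\theta:=\min\Big\{\frac{a_g}{1+a_g},\ \frac{s_f(1+a_g)}{1+s_f(2+a_g)},\ s_f\Big\},\qquad \rho:=K^{-\theta/s_f},\\
M:=\Phi_0+\tfrac12\cS+2L_F\big(2DC_g+\tfrac12LD^2+\kappa\sigma_f\big).
\end{gather*}
\item For Variant I, under Assumption~\ref{as:lip} and with $q:=\min\{a_g,a_f\}$,
\begin{gather*}
\theta:=\frac q{1+q},\qquad \rho:=\gamma^{1/(1+s_f)},\\
M:=\Phi_0+\tfrac12\cS+2L_F\big(DC_g+GD+\kappa\sigma_f\big).
\end{gather*}
\end{enumerate}
If $R$ is uniform on $\{0,\dots,K-1\}$ and independent of the run, then
\[
\min_{k<K}\E\hat\Delta(y_k)\le\E\hat\Delta(y_R)=\frac1K\sum_{k<K}\E\hat\Delta(y_k)\le MK^{-\theta}.
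\]
For $r_f=r_g=r$, both variants have $\theta=\frac{r-1}{3r-2}$, $\gamma=K^{-(2r-1)/(3r-2)}$ and $\beta=\rho=K^{-r/(3r-2)}$.
\end{theorem}

\paragraph{Proof sketch.}
Let $h$ be the Huber function. We bound $\E h(\tau e_k)$ for all $\tau\ge0$ at once. The factor $1-\lambda_k$ in \eqref{eq:rec} then only changes the scale $\tau$, and the bound passes from $k-1$ to $k$. It shows that $\E\|e_k\|$ is at most a noise-free drift term plus a multiple of $\sigma\lambda_k^{1-1/r}$. Averaging over $k$ and inserting the result in the Frank--Wolfe progress inequality gives the theorem.

\paragraph{Comparison of constants.}
The constants (21) and (22) of \citet{cf} are obtained from ours by two changes. Nonnegative terms for the initial errors are added, and each $\kappa\sigma_i$ becomes $c_{r_i}^{1/r_i}(1+r_i2^{s_i})\sigma_i$, where $c_2=1$ and $c_r=13$ for $r<2$. This factor is $1+2\sqrt2>3.8$ when $r_i=2$ and exceeds $2\sqrt{13}$ otherwise, whereas $\kappa<3.6$. Theorem~\ref{thm:main} therefore implies their Theorem~1 with its stated constants.

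\subsection{Convex Convergence}

\begin{theorem}[Convex rates]\label{thm:convex}
Let Assumptions~\ref{as:dom}--\ref{as:noise} and~\ref{as:cvx} hold, and fix any $k_g,k_f\ge2$. Take $\gamma_k=2/(k+2)$ and $\beta_k=(k+k_g)^{a_g-1}$, and put $Q_g:=4k_gL_JD+(k_g^{a_g}+\kappa)\sigma_g$.
\begin{enumerate}[label=(\roman*)]
\item For Variant II, take $\rho_k=\gamma_k$ and put
\[
p:=\min\{a_g,s_f\},\qquad Q_f:=2DQ_g+2LD^2+\kappa\sigma_f .
\]
\item For Variant I, under Assumption~\ref{as:lip}, take $\rho_k=(k+k_f)^{a_f-1}$ and put
\[
p:=\min\{a_g,a_f\},\qquad Q_f:=4k_fGD+(k_f^{a_f}+\kappa)\sigma_f .
\]
\end{enumerate}
Let $A:=\cS+2L_F(Q_f+DQ_g)$. Then $\Phi_K\le2A(K+1)^{-p}$ for $K\ge1$. If $K\ge2$ and $R\in\{\lfloor K/2\rfloor,\dots,K-1\}$ is drawn independently of the run with $\Pr(R=k)\propto\gamma_k$, then $\E\hat\Delta(y_R)\le6AK^{-p}$.
\end{theorem}

These are the schedules and exponents of Theorem~2 of \citet{cf}, where particular offsets $k_g,k_f$ are prescribed. For this second result our constants can be larger than theirs.

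\subsection{Summary of the Two Proofs}

Table~\ref{tab:compare} lists what each proof needs. Ours involves no products of weights, no martingale sums and no exchange of double sums. In Theorem~\ref{thm:main} the initial error is simply the first noise term.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two analyses. Lemma numbers in the middle column refer to \citet{cf}.}\label{tab:compare}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Task & \citet{cf} & This note\\
\midrule
Noise cancellation & Martingale moment inequality (Lemma 4) & Inequality \eqref{eq:huber}\\
Varying weights & Estimates for three kernels (Lemma 5) & Condition \eqref{eq:window}\\
Trackers, non-convex case & Unrolled sums (Lemmas 7--9) & Lemma~\ref{lem:track}\\
Trackers, convex case & A second analysis (Lemmas 11--14) & Lemmas~\ref{lem:track} and~\ref{lem:scalar}\\
Progress per step & Lemma 6 & Same argument (Lemma~\ref{lem:prog})\\
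\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

A potential that is both Lipschitz and smooth treats an integrable drift and heavy-tailed noise in the same step. This reduces the stochastic part of the analysis of Hybrid Momentum Frank--Wolfe to one induction.

\textbf{Limitations.} The exponents are unchanged, and the bounds are in expectation only. We have not revisited the inexact-oracle, STORM and Hessian-corrected extensions of \citet{cf}.

\appendix

\section{Auxiliary Inequality}\label{app:aux}

On a Euclidean space, define the Huber function
\[
h(v):=\begin{cases}\|v\|^2,&\|v\|\le\frac12,\\[2pt] \|v\|-\frac14,&\|v\|>\frac12.\end{cases}
\]
It satisfies $\|v\|\le h(v)+\frac14$, and $\nabla h(v)$ is the projection of $2v$ onto the unit ball. Hence $h$ is $1$-Lipschitz. Since projections are nonexpansive, for every $r\in(1,2]$ we also have
\[
\|\nabla h(v+w)-\nabla h(v)\|\le2\min\{1,\|w\|\}\le2\|w\|^{r-1}.
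\]
Remove $b$ by the Lipschitz property, then integrate the gradient from $v$ to $v+w$. This gives, for all $v,w,b$,
\begin{equation}\label{eq:huber}
h(v+w+b)\le h(v)+\langle\nabla h(v),w\rangle+\tfrac2r\|w\|^r+\|b\| .
\end{equation}

\section{Progress and Tracking-Error Lemmas}\label{app:lemmas}

\paragraph{Notation.}
Let $u_k:=\E\|z_k-f(y_k)\|$ and $g_k:=\E\|V_k-\nabla f(y_k)\|$. Their averages over $0\le k<K$ are $\bar u$ and $\bar g$.

\begin{lemma}[Progress]\label{lem:prog}
$\Phi_{k+1}\le\Phi_k-\gamma_k\E\hat\Delta(y_k)+\frac12\cS\gamma_k^2+2\gamma_kL_F(u_k+Dg_k)$.
\end{lemma}

\begin{proof}
On $\cX$, the tracked model differs from $m:=m_{y_k}$ by at most
\[
\eta:=L_F\big(\|z_k-f(y_k)\|+D\|V_k-\nabla f(y_k)\|\big).
\]
Its minimizer therefore satisfies $m(x_{k+1})\le\min_\cX m+2\eta=\varphi(y_k)-\hat\Delta(y_k)+2\eta$. The function $m$ is convex and $m(y_k)=\varphi(y_k)$, so \eqref{eq:curv} gives
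\[
\varphi(y_{k+1})\le(1-\gamma_k)\varphi(y_k)+\gamma_km(x_{k+1})+\tfrac12\cS\gamma_k^2 .
\]
Substitute and take expectations.
\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
Let $r\in(1,2]$ and $s:=1-1/r$. Let $\lambda_0,\lambda_1,\ldots\in(0,1]$ be deterministic, with
\begin{equation}\label{eq:window}
\frac1{\lambda_k}\le\frac1{\lambda_{k-1}}+1,\qquad\text{that is,}\qquad(1-\lambda_k)\lambda_{k-1}\le\lambda_k\qquad(k\ge1).
\end{equation}
Let random vectors in a Euclidean space satisfy $e_{-1}=0$ and \eqref{eq:rec} for $k\ge0$, where $\E\|b_k\|<\infty$, $\E[\zeta_k\mid e_{k-1}]=0$ and $\E\|\zeta_k\|^r\le\sigma^r$. Define $B_{-1}:=0$ and $B_k:=(1-\lambda_k)(B_{k-1}+\E\|b_k\|)$. Then
\begin{equation}\label{eq:point}
\E\|e_k\|\le B_k+\tfrac5{2r}\,\sigma\lambda_k^s .
\end{equation}
In particular, if $\lambda_k=\max\{\lambda,\frac2{k+2}\}$ with $\lambda\in[K^{-1},1]$, then
\begin{equation}\label{eq:avg}
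\frac1K\sum_{k=0}^{K-1}\E\|e_k\|\le\frac1{\lambda K}\sum_{k=0}^{K-1}\E\|b_k\|+\kappa\sigma\lambda^s .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\sigma>0$, since the case $\sigma=0$ follows by a limit. Put $\lambda_{-1}:=0$. We show by induction that
\begin{equation}\label{eq:induct}
\E h(\tau e_k)\le\tau B_k+\tfrac2r(\tau\sigma)^r\lambda_k^{r-1}\qquad\text{for all }\tau\ge0 .
\end{equation}
Both sides vanish at $k=-1$. For $k\ge0$ let $\mu:=1-\lambda_k$, and apply \eqref{eq:huber} with $v=\mu\tau e_{k-1}$, $w=\tau\lambda_k\zeta_k$ and $b=\mu\tau b_k$. The inner product has mean zero, because $\nabla h(v)$ is a bounded function of $e_{k-1}$. Using the induction hypothesis at scale $\mu\tau$, and then $\mu\lambda_{k-1}\le\lambda_k$, we obtain
\begin{align*}
\E h(\tau e_k)&\le\E h(\mu\tau e_{k-1})+\tfrac2r(\tau\sigma)^r\lambda_k^r+\mu\tau\,\E\|b_k\|\\
&\le\tau B_k+\tfrac2r(\tau\sigma)^r\big[\mu(\mu\lambda_{k-1})^{r-1}+\lambda_k^r\big]\\
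&\le\tau B_k+\tfrac2r(\tau\sigma)^r\lambda_k^{r-1}(\mu+\lambda_k).
\end{align*}
As $\mu+\lambda_k=1$, this is \eqref{eq:induct}. Now take $\tau=1/(\sigma\lambda_k^s)$ and use $\|v\|\le h(v)+\frac14$. This gives $\E\|e_k\|\le B_k+(\frac2r+\frac14)\sigma\lambda_k^s$, and \eqref{eq:point} follows from $r\le2$.

For $\lambda_k=\max\{\lambda,\frac2{k+2}\}$, the reciprocals grow by at most $\frac12$ per step, so \eqref{eq:window} holds. Summing $B_k\le(1-\lambda)B_{k-1}+\E\|b_k\|$ over $0\le k<K$ gives $\lambda\sum_kB_k\le\sum_k\E\|b_k\|$. In this range $\lambda_k\le2\lambda K/(k+1)$, because $\lambda K\ge1$. Hence
\[
\frac1K\sum_{k=0}^{K-1}\lambda_k^s\le(2\lambda)^s\int_0^1t^{-s}\,dt=r(2\lambda)^s\le\sqrt2\,r\lambda^s .
\]
Averaging \eqref{eq:point} proves \eqref{eq:avg}.
\end{proof}

\paragraph{The three trackers.}
Subtract the true Jacobian or value from each update in Section~\ref{sec:alg}. For $k\ge1$ this gives \eqref{eq:rec}, with $\zeta_k$ the oracle error at $y_k$ and with the following drifts.
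\begin{equation}\label{eq:drifts}
\begin{array}{lllll}
 & e_k & \lambda_k & b_k & \text{bound on }\|b_k\|\\ \hline
\text{Jacobian} & V_k-\nabla f(y_k) & \beta_k & \nabla f(y_{k-1})-\nabla f(y_k) & L_J\|d_k\|\\
\text{Variant I} & z_k-f(y_k) & \rho_k & f(y_{k-1})-f(y_k) & G\|d_k\|\\
\text{Variant II} & z_k-f(y_k) & \rho_k & f(y_{k-1})-f(y_k)+V_kd_k & \|V_k-\nabla f(y_k)\|\|d_k\|+\frac L2\|d_k\|^2
\end{array}
\end{equation}
The last row uses the Taylor bound at $y_k$. Both $y_k$ and $e_{k-1}$ are determined before $\xi_k$ is drawn. So Assumption~\ref{as:noise} supplies the conditions on $\zeta_k$, with $(r,\sigma)=(r_g,\sigma_g)$ in the first row and $(r_f,\sigma_f)$ in the others. The initialization is $e_0=\zeta_0$, which is \eqref{eq:rec} at $k=0$ with $\lambda_0=1$ and $b_0=0$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\varepsilon:=K^{-\theta}=1/(\gamma K)$. In both variants $\theta\le a_g/(1+a_g)$, so $\gamma\le\gamma^{a_g}\le\varepsilon$. Sum Lemma~\ref{lem:prog} over $k<K$, drop $\Phi_K\ge0$, and divide by $\gamma K$:
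\begin{equation}\label{eq:master}
\frac1K\sum_{k<K}\E\hat\Delta(y_k)\le\big(\Phi_0+\tfrac12\cS\big)\varepsilon+2L_F(\bar u+D\bar g).
\end{equation}
We bound $\bar g$ and $\bar u$ by \eqref{eq:avg} and \eqref{eq:drifts}, with $\|d_k\|\le\gamma D$. Since $\beta\ge\gamma\ge K^{-1}$ and $\gamma/\beta=\beta^{s_g}=\gamma^{a_g}$,
\[
\bar g\le L_JD\gamma/\beta+\kappa\sigma_g\beta^{s_g}=C_g\gamma^{a_g}\le C_g\varepsilon .
\]

\paragraph{Variant II.}
Here $\rho^{s_f}=\varepsilon$, and $\theta\le s_f$ gives $\rho\ge K^{-1}$. The middle entry in the definition of $\theta$ gives $\theta+\theta/s_f\le(1+a_g)(1-\theta)$, so $\gamma^{1+a_g}\le\rho\varepsilon$. Using $\bar g\le C_g\gamma^{a_g}$ and $\gamma\le\gamma^{a_g}$,
\[
\bar u\le\frac\gamma\rho\big(D\bar g+\tfrac12LD^2\gamma\big)+\kappa\sigma_f\rho^{s_f}
\le\big(DC_g+\tfrac12LD^2+\kappa\sigma_f\big)\varepsilon .
\]

\paragraph{Variant I.}
Here $\rho\ge\gamma\ge K^{-1}$ and $\gamma/\rho=\rho^{s_f}=\gamma^{a_f}$. Also $\gamma^{a_f}\le\varepsilon$, because $\theta\le a_f/(1+a_f)$. Thus
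\[
\bar u\le GD\gamma/\rho+\kappa\sigma_f\rho^{s_f}\le(GD+\kappa\sigma_f)\varepsilon .
\]

In each case the right side of \eqref{eq:master} is at most $M\varepsilon$, as claimed.

\paragraph{Equal orders.}
The middle entry in (i) increases with $s_f$ and equals $a_g/(1+a_g)$ at $s_f=a_g$. So the first entry is the minimum whenever $s_f\ge a_g$. This holds for $r_f=r_g=r$, where both variants therefore have $\theta=a_g/(1+a_g)=(r-1)/(3r-2)$. The values of $\gamma$, $\beta$ and $\rho$ follow by substitution. \qed

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

The only new ingredient is a scalar estimate of the kind introduced by \citet{chung}.

\begin{lemma}[Scalar recursion]\label{lem:scalar}
Let $k_0\ge1$, $0\le p\le\frac12$, $C\ge0$ and $\frac1{k+k_0}\le\lambda_k\le1$. Suppose that $v_0\le2Ck_0^{-p}$ and that $v_k\le(1-\lambda_k)v_{k-1}+\lambda_kC(k+k_0)^{-p}$ for $k\ge1$. Then $v_k\le2C(k+k_0)^{-p}$ for all $k\ge0$.
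\end{lemma}

\begin{proof}
For $k\ge1$ and $t:=k+k_0$, we have $(1-\lambda_k)(1-1/t)^{-p}\le\sqrt{1-\lambda_k}\le1-\lambda_k/2$. By induction, $v_k\le2Ct^{-p}(1-\lambda_k/2)+\lambda_kCt^{-p}=2Ct^{-p}$.
\end{proof}

All tracker weights in Theorem~\ref{thm:convex} satisfy \eqref{eq:window}, since their reciprocals have derivative at most one in $k$.

\paragraph{Jacobian tracking.}
Take $\lambda_k=\beta_k$ for all $k\ge0$ and $b_0:=\zeta_0$. Then \eqref{eq:rec} again gives $e_0=\zeta_0$, and $B_0\le\sigma_g$. For $k\ge1$,
\[
\E\|b_k\|\le\frac{2L_JD}{k+1}\le\frac{2k_gL_JD}{k+k_g}=\beta_k\cdot2k_gL_JD\,(k+k_g)^{-a_g}.
\]
Lemma~\ref{lem:scalar} yields $B_k\le(4k_gL_JD+k_g^{a_g}\sigma_g)(k+k_g)^{-a_g}$. Since $\beta_k^{s_g}=(k+k_g)^{-a_g}$, inequality \eqref{eq:point} gives $g_k\le Q_g(k+2)^{-a_g}$.

\paragraph{Function tracking.}
For Variant I the same argument gives $u_k\le Q_f(k+2)^{-a_f}$. For Variant II we have $\rho_0=1$ and $B_0=0$. For $k\ge1$, the last row of \eqref{eq:drifts} and $k(k+2)\le(k+1)^2$ give
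\[
(1-\rho_k)\E\|b_k\|\le\frac k{k+2}\cdot\frac{2D}{k+1}\Big(g_k+\frac{LD}{k+1}\Big)\le\rho_k(DQ_g+LD^2)(k+2)^{-p}.
\]
Lemma~\ref{lem:scalar} bounds $B_k$ by $2(DQ_g+LD^2)(k+2)^{-p}$, and the noise term in \eqref{eq:point} is at most $\kappa\sigma_f(k+2)^{-s_f}$. So $u_k\le Q_f(k+2)^{-p}$ in both variants.

\paragraph{Primal rate.}
Lemma~\ref{lem:prog} now gives
\begin{equation}\label{eq:cvx}
\Phi_{k+1}\le\Phi_k-\gamma_k\E\hat\Delta(y_k)+\gamma_kA(k+2)^{-p}.
\end{equation}
By Assumption~\ref{as:cvx}, $\min_\cX m_y\le\varphi^*$, and hence $\E\hat\Delta(y_k)\ge\Phi_k$. As $\gamma_0=1$, we get $\Phi_1\le A2^{-p}$. Lemma~\ref{lem:scalar} with $v_k=\Phi_{k+1}$, $\lambda_k=\gamma_k$ and $k_0=2$ gives $\Phi_K\le2A(K+1)^{-p}$.

\paragraph{Gap at a late iterate.}
Let $j:=\lfloor K/2\rfloor\ge1$. Then $j+1\ge K/2$ and $W:=\sum_{k=j}^{K-1}\gamma_k\ge K/(K+1)\ge\frac23$. Sum \eqref{eq:cvx} over $j\le k<K$ and divide by $W$. Since $p\le\frac13$,
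\[
\E\hat\Delta(y_R)\le\tfrac32\Phi_j+A(j+2)^{-p}\le4A(K/2)^{-p}\le6AK^{-p}.
\]
This proves the theorem. \qed

\end{document}
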